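\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Hp}{\mathbb{H}^p}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}

\title{Maximal object shape in hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The object shape is a measure of symmetry for distributions on a metric space, with maximal value one. We determine how closely this value can be approached in the hyperbolic space of dimension $p \geq 2$. Among non-degenerate distributions with finite fourth moments whose mean distance from some point is at most $R$, the least possible gap to one is of order $1/\{p(1+R^2)\}$. When $p(1+R^2)$ exceeds an absolute constant, we solve the problem exactly: the only maximizers are the uniform distributions on geodesic spheres of radius $R$. No symmetry or parametric form is assumed. For large $R$, this identifies the most symmetric distributions of $2 \times 2$ positive definite matrices with unit determinant, and gives an object shape test of uniformity on the circle that is consistent against every non-degenerate alternative.
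\end{abstract}

\section{Introduction}

Many data objects, such as covariance matrices and probability distributions, are naturally compared with a negatively curved metric. A statistic that uses only distances can be computed in such a space as easily as in $\mathbb{R}^p$. Its interpretation, however, requires knowing which values the space allows and which distributions produce them.

We study this question for the \textit{object shape} of \citet{virta},
\begin{align*}
O(P) = \frac{E\{d(X_1,X_2)^2 d(X_1,X_3)^2\}}{E\{d(X_1,X_2)^4\}},
\end{align*}
where $X_1, X_2, X_3$ are independent with law $P$. Virta proved that $1/2 \leq O(P) \leq 1$ and found sharper upper bounds in several families. Among elliptical distributions in $\mathbb{R}^p$, for instance, the maximum is $p/(p+1)$, attained by the uniform distributions on spheres. The value one was attained there by an example with the railroad metric. Our sample space is the hyperbolic space $\Hp$, $p \geq 2$, of curvature $-1$. We consider all non-degenerate distributions with finite fourth moments whose mean distance from some point is at most $R$, and show the following.

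\begin{itemize}
\item[(i)] Every such distribution obeys the lower bound $1 - O(P) \geq c/\{p(1+R^2)\}$, where $c > 0$ is absolute. The order is best possible for all $p$ and $R$.
\item[(ii)] If $p(1+R^2)$ exceeds an absolute constant, the maximizers of $O(P)$ are exactly the uniform distributions on spheres of radius $R$. This covers every radius in high dimensions and every dimension at large radii. It also gives the sharp constant in (i) for fixed $p$ as $R \to \infty$.
\item[(iii)] In the range of (ii), the hyperbolic metric turns the object shape into a test of uniformity for directional data that is consistent against all non-degenerate alternatives.
\end{itemize}

Earlier work touches the problem from two sides. First, $1 - O(P)$ is a relative conditional variance of squared distances, and so is related to the intrinsic dimensionality of \citet{chavez}. Spherical shells are also known to minimize certain attractive--repulsive pair energies in Euclidean space \citep{davies}. Such energies are quadratic in $P$, whereas the numerator of $O(P)$ is cubic.

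Second, our argument has relatives in spectral geometry. We use the expansions of \citet{schoenberg}, and the device of \citet{hersch} of choosing a centre at which the harmonics of degree one have mean zero. For $p = 2$ and $R \to \infty$, the angular part of our problem formally becomes the minimization of the sum of squared reciprocal Steklov eigenvalues, for which the disk is known to be optimal \citep{hps, dittmar, jollivet}. The corresponding limit for $p=3$ is related to the spectral problems of \citet{morpurgo}. We claim nothing about these limiting problems. Our concern is the exact problem at finite radius, where the kernel has no conformal invariance and the data need not lie on a sphere.

\section{Main result}\label{sec:main}

Let $d$ be the geodesic distance of $\Hp$, $p \geq 2$. We work under the same conditions as \citet{virta}.

\begin{assumption}\label{assu}
The distribution $P$ is not a point mass, and $E\{d(X,x)^4\} < \infty$ for $X \sim P$ and some $x \in \Hp$.
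\end{assumption}

Hyperbolic space has no dilations, so the answer depends on the spread of $P$. We measure it by the mean distance from a median,
\begin{align*}
R(P) = \min_{x \in \Hp} E\{d(X,x)\}.
\end{align*}
Let $\sigma_{p,R}$ be the uniform distribution on a geodesic sphere of radius $R$, and put $u_{p,R} = O(\sigma_{p,R})$. Convexity and symmetry give $R(\sigma_{p,R}) = R$.

\begin{theorem}\label{theo:main}
There is an absolute constant $\varepsilon_0 > 0$ with the following property. If $p \geq 2$ and $P$ is a distribution on $\Hp$ satisfying Assumption~\ref{assu} and $O(P) \geq 1 - \varepsilon_0$, then
\begin{align*}
O(P) \leq u_{p,R(P)}.
\end{align*}
Equality holds if and only if $P$ is uniform on a geodesic sphere.
\end{theorem}

The bound is explicit. If $B$ has the $\mathrm{Beta}\{(p-1)/2,(p-1)/2\}$ distribution, then
\begin{align}\label{eq:u}
u_{p,R} = \frac{\{E(d_R^2)\}^2}{E(d_R^4)}, \qquad d_R = 2\,\mathrm{arsinh}(B^{1/2}\sinh R).
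\end{align}
Our next result describes its behaviour. Here $\psi_1$ is the trigamma function, and $\asymp$ means equality up to absolute constant factors.

\begin{theorem}\label{theo:u}
Let $p \geq 2$.
\begin{itemize}
\item[(i)] The map $R \mapsto u_{p,R}$ is strictly increasing and tends to $p/(p+1)$ as $R \to 0$.
\item[(ii)] For all $R > 0$, we have $1 - u_{p,R} \asymp 1/\{p(1+R^2)\}$.
\item[(iii)] As $R \to \infty$, we have $R^2(1 - u_{p,R}) \to c_p = \psi_1\{(p-1)/2\} - \psi_1(p-1)$. In particular, $c_2 = \pi^2/3$ and $c_3 = 1$.
\end{itemize}
\end{theorem}

Together, the two theorems give the results announced in the introduction.

\begin{theorem}\label{theo:max}
For $p \geq 2$ and $R>0$, let $M_{p,R}$ be the supremum of $O(P)$ over the distributions on $\Hp$ that satisfy Assumption~\ref{assu} and $R(P) \leq R$.
\begin{itemize}
\item[(i)] We have $1 - M_{p,R} \asymp 1/\{p(1+R^2)\}$.
\item[(ii)] There is an absolute constant $C_0$ such that, if $p(1+R^2) \geq C_0$, then $M_{p,R} = u_{p,R}$, and the maximizers are exactly the uniform distributions on geodesic spheres of radius $R$.
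\item[(iii)] For fixed $p$, we have $M_{p,R} = 1 - \{c_p + o(1)\}/R^2$ as $R \to \infty$.
\end{itemize}
The same holds if the condition $R(P) \leq R$ is replaced by having Fr\'echet variance at most $R^2$, or by being supported in a closed ball of radius $R$.
\end{theorem}

To compare this with the flat case, let $X, X'$ be independent with law $P$, and write
\begin{gather*}
D = d(X,X')^2, \qquad m = E(D), \qquad h(x) = E\{d(x,X')^2\}, \\
V = \var\{h(X)\}, \qquad F = E[\{D - h(X) - h(X') + m\}^2].
\end{gather*}
Then $\var(D) = F + 2V$ and $O(P) = (m^2+V)/(m^2+2V+F)$. Hence, for $\rho>0$,
\begin{align}\label{eq:criterion}
O(P) \geq \frac{1}{1+\rho} \quad \Longleftrightarrow \quad F + (1-\rho)V \leq \rho m^2.
\end{align}
For a distribution on $\mathbb{R}^p$ with covariance matrix $\Lambda$, we have $m = 2\tr(\Lambda)$, $F = 4\tr(\Lambda^2)$ and $V = \var(|X - EX|^2)$. Thus $O(P) \leq p/(p+1)$, with equality whenever $P$ lies on a sphere centred at its mean and $\Lambda$ is a multiple of the identity. The flat problem cannot distinguish a uniform sphere from the vertices of a regular simplex. Theorem~\ref{theo:max} shows that, in high dimensions, arbitrarily weak negative curvature breaks all these ties.

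The proof of Theorem~\ref{theo:main} has three parts. We first treat distributions on a sphere whose directions have mean zero. There the loss in each spherical harmonic is outweighed by its interaction with the harmonics of degree one. We next show that any distribution with object shape near one lies close, in mean square, to a sphere about its median. Finally, we show that anything gained by leaving this sphere is outweighed by $V$ and by the surplus in the first part. All proofs are in Appendix~\ref{sec:proofs}.

\section{Example scenarios}

\subsection{Introduction}

We give two applications, each corresponding to a scenario of \citet{virta}. In the first, the sample space is itself hyperbolic. In the second, a hyperbolic metric is chosen in order to improve a test.

\subsection{Positive definite matrices}

Consider the $2 \times 2$ positive definite matrices with determinant one, under the affine invariant metric $d(A_1,A_2) = \|\log(A_1^{-1/2}A_2A_1^{-1/2})\|_F$. These are the shape matrices of bivariate elliptical distributions.

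\begin{theorem}\label{theo:spd}
For all sufficiently large $s$, the maximizers of $O(P)$ among the distributions on this space that satisfy Assumption~\ref{assu} and have Fr\'echet variance at most $s^2$ are exactly the laws of
\begin{align*}
M U \,\mathrm{diag}(e^{s/\sqrt{2}}, e^{-s/\sqrt{2}})\, U^{\T} M^{\T},
\end{align*}
where $M$ is fixed with $\det(M) = 1$ and $U$ is a Haar orthogonal matrix. The maximum equals $1 - \{2\pi^2/3 + o(1)\}/s^2$ as $s \to \infty$.
\end{theorem}

This space embeds isometrically in the $3 \times 3$ matrices used in the simulation study of \citet{virta}. The supremum of the object shape in that space is therefore one.

\subsection{Directional data}

The test of uniformity on the circle in \citet[Theorem 5]{virta} depends on the sample only through its first two trigonometric moments. The density $\{1 + \cos(5x)\}/(2\pi)$ has the same trigonometric moments up to order four as the uniform density. Against this alternative, the power of the test therefore tends to its level.

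A change of metric removes the blind spot. Equip $\Sp$ with
\begin{align*}
d_R(\theta,\omega) = \mathrm{arcosh}\{1 + (1 - \theta^{\T}\omega)\sinh^2 R\},
\end{align*}
the metric inherited by a sphere of radius $R$ in $\Hp$. Let $P_n$ be the empirical distribution of a random sample of size $n$.

\begin{theorem}\label{theo:test}
Let $p \geq 2$ and $p(1+R^2) \geq C_0$. The uniform distribution is the unique maximizer of the object shape among the non-degenerate distributions on $(\Sp,d_R)$. The level-$\alpha$ test that rejects uniformity for small values of $O(P_n)$, $0<\alpha<1$, is consistent against every other non-degenerate distribution.
\end{theorem}

Consistent tests of uniformity are classical \citep{gine}. The point here is that the object shape itself provides one.

\section{Discussion}

We have not computed $\varepsilon_0$ or $C_0$, and the constants given by our proof would be poor. In the bounded region $p(1+R^2) < C_0$ we do not identify the maximizers. We expect uniform spheres to be optimal there too, but have not proved it.

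Positive definite matrices of order three and higher pose a separate problem. Their geometry has higher rank, so the directions from a centre are no longer all equivalent, and even the natural candidate for a maximizer is unclear.

\appendix

\section{Proofs of theoretical results}\label{sec:proofs}

We begin with notation, and then prove Theorem~\ref{theo:u}, which is used in the proof of Theorem~\ref{theo:main}. The letter $C$ denotes absolute constants that may change from line to line. We write $|\cdot|$ for a Hilbert space norm, $\|\cdot\|$ for the Hilbert--Schmidt norm and $\|\cdot\|_2$ for the $L^2$-norm of a random variable.

Two points with polar coordinates $(r,\theta)$ and $(s,\omega)$ are at distance $d = d(r,s,t)$, where $t = \theta^{\T}\omega$ and
\begin{align}\label{eq:cosine}
\cosh d = \cosh r \cosh s - t \sinh r \sinh s.
\end{align}
The function $D = d^2$ is smooth and convex in $(r,s)$, since the distance between points moving along two geodesics of $\Hp$ is convex \citep[Proposition II.2.2]{bridson}. Put $b = 1 + \cosh\tau$. Integrating the identity $\int_0^\infty (\cosh\tau + \cosh d)^{-1}\,d\tau = d/\sinh d$ gives
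\begin{align*}
f(x) := \mathrm{arcosh}^2(1+x) = 2\int_0^\infty \log(1 + x/b)\,d\tau .
\end{align*}
In particular, $f$ is increasing and concave, and $f(0) = 0$.

Fix $R > 0$ and let $z = \sinh^2 R$. Write $d_R(t) = d(R,R,t)$ and $D_R(t) = d_R(t)^2 = f\{z(1-t)\}$. Let $G(t)$ be the value of $\partial D/\partial r$ at $r = s = R$, so that $G = (\partial D_R/\partial R)/2$. Let $E_0$ denote expectation when $\theta$ and $\omega$ are independent with the uniform law $\sigma$ on $\Sp$, and define
\begin{gather*}
m_R = E_0(D_R), \qquad K = m_R - D_R, \qquad J = E_0(G) - G, \\
F_R = E_0(K^2), \qquad \rho = F_R/m_R^2.
\end{gather*}
Then $u_{p,R} = 1/(1+\rho)$. With $q = z/(z+b)$, expanding under the integral sign gives the absolutely convergent series $K(t) = \sum_{j \geq 0}\kappa_j t^j$ and $J(t) = \sum_{j \geq 0}\lambda_j t^j$ on $[-1,1]$, where
\begin{align}\label{eq:taylor}
\kappa_j = \frac{2}{j}\int_0^\infty q^j\,d\tau, \qquad \lambda_j = 2\coth R\int_0^\infty q^j(1-q)\,d\tau \qquad (j \geq 1).
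\end{align}
Thus $j\kappa_j$ is positive and decreasing for $j \geq 1$. Also $\kappa_0 \leq 0$, because $E_0(K) = 0$.

Let $Y_k$ be the vector formed by an $L^2(\sigma)$-orthonormal basis of the $N_k$ spherical harmonics of degree $k$. We use the following standard facts \citep[Chapter 1 and Appendix B]{daixu}. The product $Y_k(\theta)^{\T}Y_k(\omega)$ is a polynomial $Z_k(t)$ with $Z_k(1) = N_k$ and $Z_1(t) = pt$. The polynomials $Q_k = Z_k/N_k$ satisfy
\begin{align}\label{eq:recurrence}
tQ_k = w_k Q_{k-1} + (1-w_k)Q_{k+1}, \qquad w_k = \frac{k}{2k+p-2} \qquad (k \geq 1).
\end{align}
Consequently $t^j = \sum_k c_{jk}Z_k(t)$ with $c_{jk} \geq 0$, $c_{jj} > 0$ and $\sum_k c_{jk}N_k = 1$. It follows that
\begin{align*}
K = \sum_{k \geq 1}A_kZ_k, \quad J = \sum_{k \geq 1}B_kZ_k, \qquad A_k = \sum_{j \geq 1}\kappa_jc_{jk} > 0, \quad B_k = \sum_{j \geq 1}\lambda_jc_{jk}.
\end{align*}
Moreover, $A_k = E_0(KQ_k)$ and $F_R = \sum_{k\geq1} N_kA_k^2$. In particular,
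\begin{align}\label{eq:A1}
pA_1 = p\sum_{j \geq 1}\kappa_jE_0(t^{j+1}) \geq \kappa_1.
\end{align}

\begin{proof}[Proof of Theorem \ref{theo:u}]
Under $E_0$, the variable $B = (1-t)/2$ has the beta law in \eqref{eq:u}, and \eqref{eq:cosine} gives $\sinh(d_R/2) = B^{1/2}\sinh R$. Hence
\begin{align}\label{eq:dR}
\max\{2RB^{1/2},\, 2R + \log B\} \leq d_R \leq 2R, \qquad 2R^2 \leq m_R \leq 4R^2.
\end{align}

For (i), differentiation gives $z\,\partial D_R/\partial z = D_R\,g(d_R)$, where $g(d) = 2\tanh(d/2)/d$ is strictly decreasing. Let $E^*$ denote expectation under the law reweighted by $D_R/m_R$. Then
\begin{align*}
z\frac{\partial}{\partial z}\log(1+\rho) = \frac{2\,\mathrm{cov}^*\{D_R, g(d_R)\}}{E^*(D_R)} < 0.
\end{align*}
As $R \to 0$, we have $D_R/(2R^2) \to 1-t$ uniformly, so $\rho \to 1/p$. This proves (i), and shows that $\rho < 1/p \leq 1/2$.

For (ii), note that $\kappa_1 = zf'(z) = 2d_R(0)\tanh\{d_R(0)/2\} \asymp R^2/(1+R)$. By \eqref{eq:A1} and $\kappa_j \leq \kappa_1/j$,
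\begin{align}\label{eq:FR}
\frac{\kappa_1^2}{p} \leq pA_1^2 \leq F_R \leq E_0[\{K(t) - K(0)\}^2] \leq \kappa_1^2E_0\{\log^2(1-|t|)\} \leq \frac{C\kappa_1^2}{p}.
\end{align}
The last step uses $\log^2(1-|t|) \leq Ct^2(1-t^2)^{-1/4}$ and $t^2 \sim \mathrm{Beta}\{1/2,(p-1)/2\}$. Dividing by $m_R^2$ proves (ii).

For (iii), we have $d_R - 2R \to \log B$ almost surely. By \eqref{eq:dR} and dominated convergence, $F_R/(16R^2) \to \var(\log B) = c_p$ and $m_R/(4R^2) \to 1$.
\end{proof}

In the Hilbert space $\bigoplus_{k \geq 1}\mathbb{R}^{N_k}$, define
\begin{align*}
\phi(\theta) = \{A_k^{1/2}Y_k(\theta)\}_{k \geq 1}, \qquad \chi(\theta) = \{B_kA_k^{-1/2}Y_k(\theta)\}_{k \geq 1}.
\end{align*}
Then $K(t) = \langle\phi(\theta),\phi(\omega)\rangle$ and $J(t) = \langle\chi(\theta),\phi(\omega)\rangle$. Both maps have constant norm, with $|\phi|^2 = m_R$ and $|\chi|^2 = L := \sum_k N_kB_k^2/A_k$. The first lemma shows that $L$ is finite and grows slowly.

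\begin{lemma}\label{lem:L}
For all $p \geq 2$ and $R > 0$, we have $L \leq C\log(2+R)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:L}]
The Cauchy--Schwarz inequality, applied to the sums defining $B_k$ and to the integrals \eqref{eq:taylor}, gives
\begin{align}\label{eq:cs}
L \leq \sum_{j \geq 1}\frac{\lambda_j^2}{\kappa_j}, \qquad \frac{\lambda_j^2}{\kappa_j} \leq 2\coth^2R\int_0^\infty jq^j(1-q)^2\,d\tau.
\end{align}
For $n \geq 0$ we have $\sum_{j > n}jq^j(1-q)^2 = q^{n+1}\{1 + n(1-q)\}$. Taking $n = 0$ yields $L \leq \kappa_1\coth^2R$, which is bounded for $R \leq 3$.

Let now $R > 3$ and $n = \lfloor z/6\rfloor \geq 16$. Then
\begin{align*}
q^{n+1}\{1 + n(1-q)\} \leq 2q^{n/2} \leq \frac{2}{1 + nb/(2z)} \leq \frac{C}{b}.
\end{align*}
So the terms with $j > n$ contribute at most $C$ to the sum in \eqref{eq:cs}.

For $j \leq n$, put $x = jb/z$ and note that $e^\tau/2 \leq b \leq 2e^\tau$. We have $jq^j(1-q) = x(1+x/j)^{-j-1} \leq x/(1+x^2/2)$, whence $\lambda_j \leq C/j$. We also have $q^j \geq e^{-x} \geq e^{-1}$ for $\tau \leq \log\{z/(2j)\}$, whence $\kappa_j \geq 2\log\{z/(2j)\}/(ej)$. Grouping the indices $j$ by the integer part $i \geq 1$ of $\log\{z/(2j)\}$, we obtain
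\begin{align*}
\sum_{j \leq n}\frac{\lambda_j^2}{\kappa_j} \leq C\sum_{j \leq n}\frac{1}{j\log\{z/(2j)\}} \leq C\sum_{1 \leq i \leq \log z}\frac{1}{i} \leq C\log(2+R). \tag*{\qedhere}
\end{align*}
\end{proof}

Let now $\theta$ and $\omega$ be independent with an arbitrary law $\mu$ on $\Sp$. Let $\bar\phi$ and $\Sigma$ be the mean and the covariance operator of $\phi(\theta)$. For $\mu = \sigma$ these are $0$ and $\Sigma_0 = \bigoplus_k A_kI_{N_k}$, and $\|\Sigma_0\|^2 = F_R$. Define
\begin{align*}
S = \|\Sigma\|, \quad \Gamma = \|\Sigma - \Sigma_0\|, \quad e_k = |E\{Y_k(\theta)\}|^2, \quad \beta = |\bar\phi|^2 = \sum_{k \geq 1}A_ke_k.
\end{align*}
The doubly centred version of $K$ is $\tilde K = \langle\phi(\theta) - \bar\phi, \phi(\omega) - \bar\phi\rangle$, and $E(\tilde K^2) = S^2$. We will use the elementary fact that a random variable $T$ with values in $[-1,1]$ satisfies
\begin{align}\label{eq:markov}
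E(T) \geq 0 \quad \Longrightarrow \quad \pr(T \geq -\eta) \geq \eta/(1+\eta) \qquad (0 < \eta \leq 1).
\end{align}

\begin{lemma}\label{lem:angular}
If $E(\theta) = 0$, then
\begin{align*}
S^2 \geq F_R + \frac{\Gamma^2}{3}, \qquad \sum_{k \geq 1}A_k^2e_k \leq \frac{\Gamma^2}{3}, \qquad \beta \leq C\Gamma.
\end{align*}
In particular, $\Gamma = 0$ only if $\mu = \sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:angular}]
The $k$th diagonal block of $\Sigma$ has trace $A_k(N_k - e_k)$. Therefore
\begin{align}\label{eq:identity}
S^2 = F_R + \Gamma^2 - 2\sum_{k \geq 1}A_k^2e_k.
\end{align}
Let $\nu = \mu - \sigma$ and $\zeta_j = \iint t^j\,d\nu\,d\nu = |\int\theta^{\otimes j}\,d\nu|^2 \geq 0$, so that $\zeta_0 = \zeta_1 = 0$. The first block $\phi_1$ of $\phi$ has mean zero under both $\mu$ and $\sigma$. Hence the first block row of $\Sigma - \Sigma_0$ is $\int\phi_1\otimes\phi\,d\nu$. Keeping only this row gives
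\begin{align}\label{eq:row}
\Gamma^2 \geq pA_1\iint tK(t)\,d\nu\,d\nu = pA_1\sum_{j \geq 2}\kappa_{j-1}\zeta_j \geq pA_1\sum_{j \geq 2}\kappa_j\zeta_j = pA_1\beta.
\end{align}

We claim that $A_k \leq pA_1/3$ for $k \geq 2$. For such $k$, \eqref{eq:recurrence} gives
\begin{align*}
w_kA_{k-1} + (1-w_k)A_{k+1} = E_0(tKQ_k) = \sum_{j \geq 2}\kappa_{j-1}c_{jk} \geq A_k.
\end{align*}
Since $A_k \to 0$, there is a last index at which $A_k$ is maximal, and the display shows that this index is $1$. This proves the claim for $p \geq 3$. For $p = 2$, write $t = \cos x$ and $q = 2y/(1+y^2)$ with $0<y<1$. Up to an additive constant, $-\log(1-qt) = \sum_{k \geq 1}2y^k\cos(kx)/k$. Thus $A_k = (2/k)\int_0^\infty y^k\,d\tau \leq A_1/k$, and the claim holds again.

As $e_1 = 0$, the claim and \eqref{eq:row} give $\sum_k A_k^2e_k \leq pA_1\beta/3 \leq \Gamma^2/3$. With \eqref{eq:identity}, this proves the first two inequalities.

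If $\Gamma \leq \kappa_1$, then \eqref{eq:row} and \eqref{eq:A1} give $\beta \leq \Gamma$. Suppose that $\Gamma > \kappa_1$. Then $S \leq \Gamma + F_R^{1/2} \leq C\Gamma$ by \eqref{eq:FR}. Since $E(t) = 0$, \eqref{eq:markov} shows that $t \leq 1/2$ with probability at least $1/3$. On this event, $K(t) \leq K(1/2) \leq \kappa_1\log 2 < \Gamma$. As $E\{K(t)\} = \beta$,
\begin{align*}
\tfrac13(\beta - \Gamma)_+^2 \leq \var\{K(t)\} = S^2 + 2\langle\Sigma\bar\phi,\bar\phi\rangle \leq C\Gamma^2 + C\Gamma\beta,
\end{align*}
and so $\beta \leq C\Gamma$. Finally, $\Gamma = 0$ forces $e_k = 0$ for all $k \geq 1$, which means $\mu = \sigma$.
\end{proof}

\begin{lemma}\label{lem:remainder}
For $r,s \geq 0$ and $t \in [-1,1]$, put $a = r-R$ and $a' = s-R$, and define $W$ by
\begin{align}\label{eq:expansion}
D = m_R - K(t) + (a+a')\{E_0(G) - J(t)\} + W.
\end{align}
Then $0 \leq W \leq C(a^2 + a'^2)$.
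\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:remainder}]
The quantity $W$ is the remainder in the first-order Taylor expansion of $D$ at $(R,R)$, so $W \geq 0$ by convexity. Put $\ell = |a| + |a'|$. The triangle inequality gives $|d - d_R| \leq \ell$ and $|G| \leq 2d_R$. If $d_R \leq 3\ell$, then $W \leq D + 2d_R\ell \leq 22\ell^2$.

If $d_R > 3\ell$, then $d \geq 2|r-s|$ and $d>0$ at every point of the segment from $(R,R)$ to the given point. It suffices to bound the Hessian of $D$ at such points. By convexity and symmetry, we need only bound $\partial^2D/\partial r^2$. Differentiating \eqref{eq:cosine} gives
\begin{align*}
\frac{\partial^2D}{\partial r^2} = 2(1-w) + 2w\,d\coth d, \qquad w = \frac{(1-t^2)\sinh^2s}{\sinh^2d} \in [0,1].
\end{align*}
This is bounded when $d \leq 6$. When $d > 6$, we have $r \geq (d - |r-s|)/2 > 1$. Using $(1-t)\sinh r\sinh s \leq \cosh d - 1$, we then get
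\begin{align*}
w \leq \frac{2\sinh s}{(\cosh d + 1)\sinh r} \leq 8e^{|r-s| - d} \leq 8e^{-d/2},
\end{align*}
and the second derivative is again bounded.
\end{proof}

From now on, $P$ satisfies Assumption~\ref{assu}, and polar coordinates are taken about a minimizer $o$ of $x \mapsto E\{d(X,x)\}$. The directional derivatives of this map at $o$ are non-negative, so $|E(\theta 1_{X \neq o})| \leq \pr(X = o)$. We may therefore assign a random direction to $X$ on the event $X = o$ in such a way that $E(\theta) = 0$. Let $X = (r,\theta)$ and $X' = (s,\omega)$ be independent copies, let $\mu$ be the law of $\theta$, and put
\begin{align*}
R = R(P) = E(r) > 0, \qquad a = r - R, \qquad a' = s-R, \qquad v = E(a^2).
\end{align*}

\begin{lemma}\label{lem:apriori}
If $\var(D) \leq \varepsilon^2m^2$ and $\varepsilon > 0$ is smaller than an absolute constant, then
\begin{align*}
v^{1/2} \leq C\varepsilon^{1/5}R, \qquad S \leq C\varepsilon^{1/5}R^2.
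\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
Let $H(r,s) = d(r,s,0)$, which is increasing in both arguments. Since $\sinh r\sinh s \leq \cosh r\cosh s - 1$ and $f$ is concave with $f(0)=0$,
\begin{align}\label{eq:H}
(1-t_+)H(r,s)^2 \leq D \leq (1+t_-)H(r,s)^2,
\end{align}
where $t_\pm$ are the positive and negative parts of $t$. For $r \geq s > 0$ we also have
\begin{align}\label{eq:Hslope}
\left(\frac{\partial H}{\partial r}\right)^2 = \frac{\sinh^2r\cosh^2s}{\sinh^2r\cosh^2s + \sinh^2s} \geq \frac12.
\end{align}

Put $\bar d = m^{1/2}$ and $\eta = \varepsilon^{2/5}$. As $|d - \bar d| \leq |D-m|/\bar d$, the hypothesis gives
\begin{align}\label{eq:concentration}
E\{(d - \bar d)^2\} \leq \eta^5\bar d^2.
\end{align}
Choose $r_0$ with $\pr(r < r_0) \leq \eta/4 \leq \pr(r \leq r_0)$, and let $H_0 = H(r_0,r_0) \leq 2r_0$.

Given $r \leq r_0$ and $s \leq r_0$, the mean of $t$ is $|E(\theta \mid r \leq r_0)|^2 \geq 0$. By \eqref{eq:markov}, the event $\{r \leq r_0,\ s \leq r_0,\ t \geq -\eta\}$ has probability at least $\eta^3/32$. On it, $d \leq (1+\eta)H_0$ by \eqref{eq:H}. Thus \eqref{eq:concentration} gives $\bar d - (1+\eta)H_0 \leq 6\eta\bar d$, and so
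\begin{align*}
H_0 \geq (1-7\eta)\bar d, \qquad \bar d \leq Cr_0.
\end{align*}

Next, $E(t \mid r,\theta) = 0$. By \eqref{eq:markov}, the event $\{t \leq \eta,\ s \geq r_0\}$ has conditional probability at least $\eta/4$ given $(r,\theta)$. If it occurs and $r \geq r_0$, then \eqref{eq:H} and \eqref{eq:Hslope} give
\begin{align*}
d - \bar d \geq (1-\eta)H(r,r_0) - \bar d \geq (r - r_0)/2 - 8\eta\bar d.
\end{align*}
By \eqref{eq:concentration}, the positive part of the right-hand side has $L^2$-norm at most $2\eta^2\bar d$. Hence $\|(r-r_0)_+\|_2 \leq C\eta r_0$. The choice of $r_0$ gives $\|(r-r_0)_-\|_2 \leq \eta^{1/2}r_0$. Therefore $\|r - r_0\|_2 \leq C\eta^{1/2}r_0$. For small $\eta$ this implies $r_0 \leq 2R$, $\bar d \leq CR$ and $v^{1/2} \leq C\eta^{1/2}R$.

Finally, $|d_R - d| \leq |a| + |a'|$, so $\|d_R - \bar d\|_2 \leq C\eta^{1/2}R$. Double centring is an orthogonal projection that removes constants, whence
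\begin{align*}
S \leq \|D_R - m\|_2 \leq (2R + \bar d)\|d_R - \bar d\|_2 \leq C\eta^{1/2}R^2. \tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Uniform spheres give equality by definition. It therefore suffices to assume that $O(P) \geq \max(1-\varepsilon_0, u_{p,R})$, with $R = R(P)$, and to show that $P$ is uniform on a sphere.

Put $\varepsilon = 2\{\min(\varepsilon_0, 1-u_{p,R})\}^{1/2}$. Then
\begin{align*}
\var(D) \leq 2(F+V) = 2\{1 - O(P)\}E(D^2) \leq \tfrac12\varepsilon^2\{m^2 + \var(D)\},
\end{align*}
so $\var(D) \leq \varepsilon^2m^2$ for small $\varepsilon_0$. Theorem~\ref{theo:u}(ii) gives $2+R \leq C/\varepsilon$, and hence $L \leq C\log(C/\varepsilon)$ by Lemma~\ref{lem:L}. By Lemma~\ref{lem:apriori},
\begin{align}\label{eq:small}
(1+L)S \leq \gamma R^2, \qquad (1+L)v^{1/2} \leq \gamma R,
\end{align}
where $\gamma = C\varepsilon^{1/5}\log(C/\varepsilon)$. By choosing $\varepsilon_0$ small, we can make $\gamma$ as small as we wish, uniformly in $p$ and $P$. No constant $C$ below depends on this choice. We estimate the quantities $F$, $m$ and $V$ of \eqref{eq:criterion} in turn, abbreviating $\phi = \phi(\theta)$ and $\chi = \chi(\theta)$.

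\medskip\noindent\textit{Step 1: the term $F$.} Let $\tilde D = D - h(X) - h(X') + m$. Expanding $E\{(\tilde D + \tilde K)^2\} \geq 0$ gives $F \geq -2E(D\tilde K) - S^2$. The kernel $\tilde K$ is orthogonal to every function of only one of the two observations, so \eqref{eq:expansion} yields
\begin{align}\label{eq:F1}
F \geq S^2 + 4E(aJ\tilde K) - 2E(W\tilde K).
\end{align}
Integrating over $\omega$, we find $E(aJ\tilde K) = E\{a\langle\chi,\Sigma(\phi - \bar\phi)\rangle\}$. The quantity $\langle\chi,\Sigma_0\phi\rangle = \sum_k N_kA_kB_k$ is constant, and $E(a) = 0$. Therefore
\begin{align*}
E(aJ\tilde K) = E\{a\langle\chi,(\Sigma - \Sigma_0)(\phi - \bar\phi)\rangle\} - E\{a\langle\chi,\Sigma_0\bar\phi\rangle\}.
\end{align*}
The first term is at most $\Gamma\|\Xi\|$ in absolute value, where $\Xi = E\{a\,\chi\otimes(\phi - \bar\phi)\}$ satisfies
\begin{align*}
\|\Xi\|^2 = E\{aa'\langle\chi(\theta),\chi(\omega)\rangle\tilde K\} \leq L\,\|aa'\|_2\|\tilde K\|_2 = LvS.
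\end{align*}
The second is at most $(Lv)^{1/2}|\Sigma_0\bar\phi|$. Lemma~\ref{lem:angular} gives $A_k \leq F_R^{1/2} \leq S$, and then $|\Sigma_0\bar\phi|^2 = \sum_k A_k^3e_k \leq S\Gamma^2$. Hence, by \eqref{eq:small},
\begin{align*}
|E(aJ\tilde K)| \leq 2\Gamma(LSv)^{1/2} \leq \gamma^{1/2}(\Gamma^2 + R^2v).
\end{align*}
For every $\theta$ we have $E(\tilde K^2 \mid \theta) = \langle\Sigma(\phi - \bar\phi),\phi - \bar\phi\rangle \leq 4m_RS \leq 16\gamma R^4$. Lemma~\ref{lem:remainder} then gives $|E(W\tilde K)| \leq C\gamma^{1/2}R^2v$. Inserting these bounds and Lemma~\ref{lem:angular} in \eqref{eq:F1}, we obtain
\begin{align}\label{eq:F2}
F \geq F_R + \Gamma^2/3 - C\gamma^{1/2}(\Gamma^2 + R^2v).
\end{align}

\medskip\noindent\textit{Step 2: the term $m$.} Taking expectations in \eqref{eq:expansion} gives
\begin{align}\label{eq:m1}
m = m_R - \beta - 2E(aJ) + E(W), \qquad 0 \leq E(W) \leq Cv.
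\end{align}
Here $|E(aJ)| = |\langle E(a\chi),\bar\phi\rangle| \leq (Lv\beta)^{1/2}$, so $m \leq m_R + C(1+L)v$. By \eqref{eq:small} and \eqref{eq:dR}, it follows that $m^2 \leq m_R^2 + C(1+L)R^2v$. Since $\rho \leq S^2/m_R^2 \leq \gamma^2/(1+L)^2$,
\begin{align}\label{eq:m2}
\rho m^2 \leq F_R + C\gamma^2R^2v.
\end{align}

\medskip\noindent\textit{Step 3: the term $V$.} Write $h(r,\theta)$ for $h$ in polar coordinates. As $E(a) = 0$, the vector $\xi = E(a\phi)$ satisfies $|\xi|^2 \leq vS$. Therefore $|\langle\chi(\theta),\xi\rangle| \leq \gamma^{1/2}Rv^{1/2}$ for every $\theta$. The same bound holds for $E(aJ) = \langle E(\chi),\xi\rangle$. Using \eqref{eq:expansion} with $r = R$, we get
\begin{align}\label{eq:hR}
h(R,\theta) = m_R - \langle\phi,\bar\phi\rangle - \langle\chi,\xi\rangle + W_0(\theta), \qquad 0 \leq W_0(\theta) \leq Cv.
\end{align}
Lemma~\ref{lem:angular} gives $\beta \leq C\Gamma \leq CS \leq C\gamma R^2$, so $|\langle\phi,\bar\phi\rangle| \leq (m_R\beta)^{1/2} \leq C\gamma^{1/2}R^2$. Now $m_R \geq 2R^2$, whereas $h(0,\theta) = R^2 + v$. For small $\gamma$ it follows that $h(R,\theta) - h(0,\theta) \geq R^2/2$ for every $\theta$. The function $r \mapsto h(r,\theta)$ is convex, so its chord between $R$ and any other $r \geq 0$ has slope at least $R/2$. That is,
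\begin{align}\label{eq:chord}
|h(r,\theta) - h(R,\theta)| \geq R|a|/2.
\end{align}
Subtracting \eqref{eq:m1} from \eqref{eq:hR}, and using $v \leq \gamma Rv^{1/2}$, gives
\begin{align*}
|h(R,\theta) - m| \leq |\langle\phi - \bar\phi,\bar\phi\rangle| + C\gamma^{1/2}Rv^{1/2}.
\end{align*}
By Lemma~\ref{lem:angular}, the first term on the right has mean square
\begin{align*}
\langle\Sigma\bar\phi,\bar\phi\rangle \leq \langle\Sigma_0\bar\phi,\bar\phi\rangle + \Gamma\beta = \sum_{k \geq 1}A_k^2e_k + \Gamma\beta \leq C\Gamma^2.
\end{align*}
Taking $L^2$-norms in \eqref{eq:chord} thus yields $Rv^{1/2}/2 \leq V^{1/2} + C\Gamma + C\gamma^{1/2}Rv^{1/2}$. For small $\gamma$,
\begin{align}\label{eq:V}
R^2v \leq C(V + \Gamma^2).
\end{align}

\medskip\noindent\textit{Step 4: conclusion.} Recall that $\rho \leq 1/2$. Combining \eqref{eq:F2}, \eqref{eq:m2} and \eqref{eq:V} gives, for small $\gamma$,
\begin{align*}
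F + (1-\rho)V - \rho m^2 \geq \frac{\Gamma^2}{3} + \frac{V}{2} - C\gamma^{1/2}(\Gamma^2 + V) \geq \frac{\Gamma^2 + V}{4}.
\end{align*}
The left-hand side is non-positive by \eqref{eq:criterion}, because $O(P) \geq u_{p,R}$. Hence $\Gamma = V = 0$. Then $v = 0$ by \eqref{eq:V}, and $\mu = \sigma$ by Lemma~\ref{lem:angular}. Thus $P$ is uniform on the sphere of radius $R$ about $o$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:max}]
Theorems~\ref{theo:main} and \ref{theo:u}(i) give $u_{p,R} \leq M_{p,R} \leq \max(1-\varepsilon_0, u_{p,R})$. Part (i) now follows from Theorem~\ref{theo:u}(ii). That theorem also provides a $C_0$ such that $u_{p,R} \geq 1-\varepsilon_0$ whenever $p(1+R^2) \geq C_0$. In this range, any $P$ with $R(P) \leq R$ and $O(P) \geq u_{p,R}$ satisfies
\begin{align*}
u_{p,R} \leq O(P) \leq u_{p,R(P)} \leq u_{p,R}.
\end{align*}
Strict monotonicity gives $R(P) = R$, and the equality case of Theorem~\ref{theo:main} proves (ii). Part (iii) follows from (ii) and Theorem~\ref{theo:u}(iii). Each of the two other conditions implies $R(P) \leq R$ and is satisfied by $\sigma_{p,R}$, which proves the last claim.
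\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:spd}]
Let the matrices $M$ of determinant one act on the upper half-plane model of $\mathbb{H}^2$ by M\"obius transformations. The map $M\cdot\mathrm{i} \mapsto MM^{\T}$ is an equivariant bijection onto the space in question. It sends $e^R\mathrm{i}$ to $\mathrm{diag}(e^R,e^{-R})$, and so multiplies distances by $\sqrt2$. The object shape is unchanged by rescaling the metric. We conclude by Theorem~\ref{theo:max} with $p = 2$ and $R = s/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:test}]
Identify $(\Sp,d_R)$ with a sphere of radius $R$ in $\Hp$. The first claim is then a special case of Theorem~\ref{theo:max}(ii). The numerator and denominator of $O(P_n)$ are $V$-statistics with bounded kernels, so $O(P_n) \to O(P)$ in probability for every non-degenerate $P$. The null $\alpha$-quantile of $O(P_n)$ therefore tends to $u_{p,R}$. Under a non-degenerate alternative, $O(P_n)$ converges to a strictly smaller number, and the rejection probability tends to one.
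\end{proof}

\end{document}
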